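\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\lcb}{\mathrm{LCB}}

\title{A Short Regret Proof for Competing Bandits in\\ Decentralized Contextual Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a contextual matching market must learn their preferences while competing for arms under a changing latent environment. Parikh, Basu, Ghosh and Sankararaman state a logarithmic regret bound for this problem that does not depend on the number of arms. We give a short proof of that bound, with all of its constants. The algorithm must be corrected first: we show that, as printed, it has linear expected regret in a market with two agents and two arms. In the corrected algorithm, agents undo a Gale-Shapley step whenever their data contradict an earlier one. The analysis then reduces to one deterministic counting inequality and one tail bound.
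\end{abstract}

\section{Introduction}

In labor and crowdsourcing markets, participants often discover what they prefer only by being matched. Learning algorithms for such markets usually explore until each agent can rank its best arms, and then run the deferred acceptance procedure of \citet{gs}.

\citet{pbgs} take this approach in a market with $N$ agents, $K$ arms and rewards linear in $d$-dimensional features, where one of $E$ latent environments sets the preferences in each round. Their main theorem (Theorem~3, in their Section~3.1) asserts that the Environment-Triggered Phased Gale-Shapley algorithm (ETP-GS) satisfies
\begin{equation}\label{eq:target}
\Ex[R_T^{(i)}]\le\Big(\frac{64d^2L^2\log T}{\kappa\Delta_{\min}^2}+EN^2+\frac{Nd\pi^2}{3}\Big)\mu_{i,\max},
\end{equation}
in notation recalled below. The proof uses eight lemmas and a least squares analysis. It conditions on all confidence intervals being valid at all times, and then adds one round of regret for each round in which an interval fails.

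That last charge is too small. One wrong proposal can push another agent past its stable arm, and Gale-Shapley never moves back. If we allow it to move back, each failure costs at most two rounds on every sample path, and no global conditioning is needed.

\subsection{Our Contribution}

\emph{Theoretical Guarantees:} Inequality \eqref{eq:target} is false for ETP-GS as printed (Proposition~\ref{prop:false}). We prove it for a corrected algorithm, under the same two assumptions, with the same constants, and without knowledge of the horizon or the gap (Theorem~\ref{thm:main}). Two conventions that the original proof uses tacitly are made explicit. Mean rewards are nonnegative, so that a round costs at most $\mu_{i,\max}$. Also, the exploration order respects the groups of arms in the spectral assumption; we show that such an order always exists.

\emph{Algorithm:} We keep the shared exploration trigger, the separation test, and one run of Gale-Shapley per environment. The main change is the undo step. In addition, exploration phases have a fixed length, and least squares is solved separately in each phase.

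\emph{Proof:} The core is the deterministic inequality
\[
\#\{\text{non-optimal rounds}\}\le\#\{\text{exploration rounds}\}+EN(N-1)+2\,\#\{\text{confidence failures}\}.
\]
A single tail bound controls both random terms. There is no global good event, no doubling schedule and no cumulative design matrix. The proof has four short lemmas, and the only theorem it imports is the correctness of Gale-Shapley.

\subsection{Related Work}

\emph{Markets and Bandits:} Stable regret was formalized by \citet{lmj}. The plan of certifying the top $N$ arms and then running Gale-Shapley comes from \citet{kl}, who assume a known horizon. The model, and the use of certified lists as names for environments, are due to \citet{pbgs}. The analysis closest to ours is that of \citet{basu}, for static markets without features. It is horizon-free and restarts the matching procedure, so that a confidence failure costs a phase of up to $N^2+1$ rounds. \citet{cgz} periodically recompute deferred acceptance to cope with arrivals and departures. \citet{lmpm} study stochastic and adversarial contexts, mainly with a central platform. We know of no other proof of \eqref{eq:target}.

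\emph{Computing with Errors:} Backing up one step after an inconsistency, and measuring progress as correct steps minus incorrect ones, is a standard device in interactive coding \citep{schulman} and noisy search \citep{frpu}. We apply it to deferred acceptance.

\emph{Adaptive Least Squares:} Exploration times depend on past noise, so fixed-design tail bounds do not directly apply to the pooled least squares estimate. We standardize each phase separately, as in the batched estimator of \citet{zjm}. The Gaussian integration in Lemma~\ref{lem:tail} follows \citet{hkz}.

\subsection{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, logarithms are natural, and $V\succeq\lambda I$ means $\lambda_{\min}(V)\ge\lambda$.

Consider $N$ agents and $K\ge N$ arms with strict, complete preferences. In a \emph{Gale-Shapley step}, each agent proposes to its best arm among those that have not rejected it, and each arm keeps its best proposer. A step without rejections produces the agent-optimal stable matching \citep[Theorems 1 and 2]{gs}. An arm that has received a proposal is occupied in that step and all later ones. At an agent's $N$th rejection, the other $N-1$ agents would therefore occupy $N$ arms, which is impossible. Hence agents use only their top $N$ arms, and \emph{at most $N(N-1)$ steps contain a rejection}.

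\section{Problem Setup}

\subsection{Contextual Matching Market}

We use the model of \citet{pbgs}, with $K\ge N$. In round $t$, agent $i$ sees a feature $x_{ij}(t)\in\mathbb{R}^d$ of norm at most $L$ for each arm $j$, and proposes to one arm. Each arm accepts its best proposer. If arm $j$ accepts agent $i$, the agent receives
\[
r_i(t)=\mu_{ij}(t)+\eta_i(t),\qquad \mu_{ij}(t)=\ip{\theta_i}{x_{ij}(t)},
\]
where $\theta_i$ is unknown and $\eta_i(t)$ is independent, centered, $1$-subgaussian noise. A rejected agent learns of the rejection and receives zero. In each round, an agent's $K$ means are distinct. The agents can read and write a shared board during a round.

\subsection{Environment and Regret}

Round $t$ has a hidden environment $e(t)\in[E]$, which determines the rankings on both sides of the market. The sequences of environments and features are arbitrary but fixed. Let $\rho_i^e$ be the ordered list of the top $N$ arms of agent $i$ in environment $e$. We call $\rho_i^{e(t)}$ the agent's \emph{true list} for round $t$.

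\begin{assumption}[Environment Structure]\label{a:env}
If $e\ne e'$, then $\rho_i^e\ne\rho_i^{e'}$ for every agent $i$.
\end{assumption}

Let $m(t)$ be the matching in round $t$, and $m^*(e)$ the agent-optimal stable matching of $e$. Giving mean zero to an unmatched agent, define
\[
R_T^{(i)}=\sum_{t=1}^T\big(\mu_{i,m_i^*(e(t))}(t)-\mu_{i,m_i(t)}(t)\big),\qquad
M_T=\#\{t\le T: m(t)\ne m^*(e(t))\}.
\]
Put $\mu_{i,\max}=\max_{t,e}\mu_{i,m_i^*(e)}(t)$. With nonnegative means, $R_T^{(i)}\le\mu_{i,\max}M_T$. Our bound on $M_T$ needs no sign condition.

\section{Contextual Matching Market Algorithm}

Algorithm~\ref{alg:main}, Rewinding ETP-GS (R-ETP-GS), has three components.

\emph{Exploration:} A \emph{schedule} is a fixed sequence of $h$ matchings, each giving distinct arms to all agents. An exploration phase plays the schedule once. Fix an agent $i$ and omit its index. From the features $x_s$ and rewards $r_s$ of phase $b$ alone, it computes
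\[
V_b=\sum_s x_sx_s^\top,\qquad \tilde\theta_b=V_b^{-1}\sum_s r_sx_s,\qquad a_b=\sqrt{\lambda_{\min}(V_b)}.
\]
After $n\ge1$ phases, it sets $A_n=\sum_{b\le n}a_b$ and $\hat\theta_n=A_n^{-1}\sum_{b\le n}a_b\tilde\theta_b$. Its confidence bounds in round $t$ are
\begin{equation}\label{eq:ci}
\ucb_t(x),\ \lcb_t(x)=\ip{\hat\theta_n}{x}\pm\gamma z_t\frac{\sqrt n}{A_n}\|x\|,
\qquad z_t=\sqrt{6\log t},\quad \gamma=\frac{d}{\sqrt{2d-1}}.
\end{equation}

\emph{Identifying Top-$N$ Arms:} At time $t$, the agent \emph{certifies} a list $\sigma$ of $N$ distinct arms for a round $s\le t$ if
\begin{equation}\label{eq:test}
\lcb_t(x_{i,\sigma[k]}(s))>\ucb_t(x_{ij}(s))
\quad\text{for all }k\in[N]\text{ and }j\notin\{\sigma[1],\dots,\sigma[k]\}.
\end{equation}
At most one list passes this test. Nothing is certified before the first phase.

\emph{Matching:} Each agent keeps a stack with one record for each Gale-Shapley round in which someone was rejected. It retests these rounds before using them. Each condition beginning with ``some agent'' in Algorithm~\ref{alg:main} takes one shared bit. All agents therefore follow the same branch, and their stacks hold the same rounds.

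\begin{algorithm}[ht]
\caption{R-ETP-GS (at agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\State Start with an empty stack.
\For{each round $t$ not covered by an exploration phase already begun}
  \State Apply test \eqref{eq:test} to round $t$ and to every round on the stack.
  \If{some agent certifies no list for one of these rounds}
    \State \textbf{Explore:} play the schedule in rounds $t,\dots,t+h-1$, then update the estimate.
  \ElsIf{some agent certifies a list that differs from its stored list for that round}
    \State \textbf{Rewind:} remove the top record, and propose to any arm.
  \Else
    \State $\sigma\gets$ the list certified for round $t$.
    \State $k\gets1+\#\{\text{records with list $\sigma$ in which $i$ was rejected}\}$.
    \State \textbf{Propose} to $\sigma[\min(k,N)]$.
    \State If some agent is rejected, push ($t$, its features, $\sigma$, whether $i$ was rejected).
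  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Until a record is removed, $k$ follows exactly the pointer rule of ETP-GS.

\subsection{Regret Analysis}

The second assumption of \citet{pbgs} concerns the features, and presupposes $K\ge d$.

\begin{assumption}[Full Rank Feature Vectors]\label{a:rank}
There is $\kappa>0$ such that each agent $i$ has $\lfloor K/d\rfloor$ disjoint groups of $d$ arms with
$\sum_{j\in G}x_{ij}(t_j)x_{ij}(t_j)^\top\succeq\kappa I$
for every group $G$ and all rounds $t_j\in[T]$.
\end{assumption}

\begin{lemma}\label{lem:schedule}
Under Assumption~\ref{a:rank}, there are a schedule and a number $\lambda>0$ such that $V_b\succeq\lambda I$ for every agent and every completed phase, and
\[
d\le h\le Nd,\qquad h/\lambda\le(2d-1)/\kappa.
\]
\end{lemma}

\emph{Minimum Gap:} Let $\Delta_{\min}$ be the least difference between the means of two of an agent's best $\min(N+1,K)$ arms, over all agents and all $t\le T$. Each top-$N$ arm thus beats every lower-ranked arm by at least $\Delta_{\min}$.

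\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:env} and~\ref{a:rank} hold and $\Delta_{\min}>0$. If all agents run R-ETP-GS with a schedule as in Lemma~\ref{lem:schedule}, then for every $T\ge1$,
\[
\Ex[M_T]\le\frac{64d^2L^2\log T}{\kappa\Delta_{\min}^2}+EN^2+\frac{Nd\pi^2}{3}.
\]
In particular, with nonnegative means, \eqref{eq:target} holds for every agent.
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\paragraph{Remark on Prior Knowledge:} The algorithm does not use $T$, $\Delta_{\min}$, $\kappa$, $L$ or $E$. If $K\le Nd$, the schedule is plain round robin. The original proof treats any $d$ consecutively explored arms as a group, and under that reading $d$ steps of round robin serve for every $K$. For arbitrary groups and $K>Nd$, our schedule requires each agent to know its own groups and to post $d$ arm indices once. Without that knowledge, a full round robin ($h=K$) gives the theorem with an extra additive $K$, since $h\le Nd$ is used only in the last line of the proof. Round robin cannot avoid such a term. With $d=2$, the first $K/2$ features may lie on one axis and the rest on the other, and it then sees only one direction for about $K/2$ rounds.

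\subsection{Necessity of a Correction}

ETP-GS applies test \eqref{eq:test} to the current round only. It uses pooled least squares with design matrix $V$, and for $d=1$ its half-width is $2|x|\sqrt{\log t/V}$. Rounds $1$ and $2$ form its first exploration phase, and later phases start only when a test is inconclusive. In an exploration round, agent $i$ plays arm $((i+t)\bmod K)+1$. In other rounds, it proposes according to a pointer attached to its certified list. This pointer starts at $1$, advances at each rejection, and never decreases.

\begin{proposition}\label{prop:false}
There are a market with positive means, satisfying Assumptions~\ref{a:env} and~\ref{a:rank} with $\Delta_{\min}=1$, and a constant $c>0$ such that ETP-GS has $\Ex[R_T^{(2)}]\ge c\lfloor T/2\rfloor$ for all $T$.
\end{proposition}

\begin{proof}
Take $N=K=2$, $E=d=1$, $\theta_1=\theta_2=1$, standard Gaussian noise, and the following constant features, for which $\kappa=1$.
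\begin{center}
\begin{tabular}{c|c|c}
 & arm 1 (prefers agent 2) & arm 2 (prefers agent 1)\\\hline
agent 1 & 2 & 1\\\hline
agent 2 & 1 & 2
\end{tabular}
\end{center}
The agent-optimal matching gives arm $i$ to agent $i$. After round $2$, both agents have $V=5$, and their estimates are independent $\mathcal N(1,1/5)$ variables. With some probability $c>0$, agent 1's estimate is below $-3$ and agent 2's is above $3$. The half-widths in round $3$ are less than $|x|$, so on this event both agents certify $(2,1)$. Both propose to arm $2$, and agent $2$ is rejected.

From then on, agent 2's pointer selects arm $1$ under either list, and arm $1$ never rejects it. Agent $2$ also plays arm $1$ in every even exploration round. It therefore loses $1$ in every even round. Its regret is nonnegative in every round of every sample path, and the claim follows.
\end{proof}

\section{Conclusion and Future Work}

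When Gale-Shapley steps can be undone, a confidence failure costs at most two rounds, and the bound of \citet{pbgs} follows by counting. We make no claim about their partial rank refinement (IETP-GS) or their piecewise stationary extension. The counting argument uses nothing about the test except that it returns true lists in good rounds, so it may help in those settings too.

\begin{thebibliography}{11}
\bibitem[Basu(2025)]{basu} S.~Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
\bibitem[Chen et~al.(2026)]{cgz} J.~Chen, M.~Gao and Z.~Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
\bibitem[Feige et~al.(1994)]{frpu} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.
\bibitem[Gale and Shapley(1962)]{gs} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 69(1):9--15, 1962.
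\bibitem[Hsu et~al.(2012)]{hkz} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
\bibitem[Kong and Li(2023)]{kl} F.~Kong and S.~Li. Player-optimal stable regret for bandit learning in matching markets. In \emph{SODA}, 2023.
\bibitem[Lin et~al.(2026)]{lmpm} S.~Lin, S.~Mauras, V.~Perchet and N.~Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290, 2026.
\bibitem[Liu et~al.(2020)]{lmj} L.~T. Liu, H.~Mania and M.~I. Jordan. Competing bandits in matching markets. In \emph{AISTATS}, 2020.
\bibitem[Parikh et~al.(2024)]{pbgs} S.~Parikh, S.~Basu, A.~Ghosh and A.~Sankararaman. Competing bandits in decentralized contextual matching markets. arXiv:2411.11794, 2024.
\bibitem[Schulman(1992)]{schulman} L.~J. Schulman. Communication on noisy channels: a coding theorem for computation. In \emph{FOCS}, 1992.
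\bibitem[Zhang et~al.(2020)]{zjm} K.~W. Zhang, L.~Janson and S.~A. Murphy. Inference for batched bandits. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\textbf{Proof Sketch:} We construct the schedule and prove a tail bound for the estimate. Two union bounds then control the numbers of bad rounds and exploration rounds. A potential function on the stack accounts for every other non-optimal round.

For $T\le4$ the theorem holds because $M_T\le4<1+\pi^2/3$. Fix $T\ge5$.

\subsection{The Exploration Schedule}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Let $\nu=\lfloor K/d\rfloor\ge1$. Round robin over all arms plays every group, so it has $\lambda=\nu\kappa$ and $h=K\le\nu d+d-1\le(2d-1)\nu$. This settles the case $K\le Nd$.

If $K>Nd$, take $h=d$ and $\lambda=\kappa$, and let the agents choose their sequences of arms in turn. The $d$ cyclic shifts of each of $N$ groups give an agent $Nd$ candidates, no two of which share an (arm, round) pair. Earlier agents occupy at most $(N-1)d$ such pairs, so some candidate is free of collisions.
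\end{proof}

\subsection{A Concentration Bound}

For agent $i$ and $n\ge1$, let
\[
Z_{i,n}=\frac1{\sqrt n}\sum_{b\le n}a_b(\tilde\theta_b-\theta_i),
\]
where a phase that is not completed by round $T$ contributes zero. Whenever $n$ phases have been completed,
\begin{equation}\label{eq:error}
|\ip{\hat\theta_n-\theta_i}{x}|\le\|Z_{i,n}\|\frac{\sqrt n}{A_n}\|x\|\quad\text{for all }x,
\qquad\text{and}\qquad\frac{\sqrt n}{A_n}\le\frac1{\sqrt{\lambda n}}.
\end{equation}

\begin{lemma}\label{lem:tail}
For all $i$, $n$ and $z\ge0$, we have $\mathbb P(\|Z_{i,n}\|>\gamma z)\le2d\,e^{-z^2/2}$.
\end{lemma}

\begin{proof}
Write $Z=Z_{i,n}$ and fix $v\in\mathbb R^d$. The history before phase $b$ determines its starting round, hence its features and whether it ends by round $T$. Given that history, $\ip{v}{a_b(\tilde\theta_b-\theta_i)}$ is a linear combination of the noises of the phase, with fixed coefficients $a_bv^\top V_b^{-1}x_s$. Their squares sum to $a_b^2v^\top V_b^{-1}v\le\|v\|^2$. Conditioning successively on the phases gives
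\[
\Ex\,e^{\ip vZ}\le e^{\|v\|^2/2}.
\]
For $d=1$ we have $\gamma=1$, and the claim is Chernoff's bound. For $d\ge2$, let $g$ be an independent standard Gaussian vector. Then
\[
\Ex\,e^{\|Z\|^2/(2\gamma^2)}=\Ex\,e^{\ip gZ/\gamma}\le\Ex\,e^{\|g\|^2/(2\gamma^2)}
=(1-\gamma^{-2})^{-d/2}=(1-1/d)^{-d}\le4\le2d,
\]
and Markov's inequality finishes the proof.
\end{proof}

\subsection{Good Rounds}

Consider a round $t\le T$ that is not an exploration round. The number $n$ of completed phases satisfies $1\le n\le(t-1)/d$. Call the round \emph{good} if $\|Z_{i,n}\|\le\gamma z_t$ for all $i$, and \emph{bad} otherwise. By \eqref{eq:ci} and \eqref{eq:error}, in a good round the interval for every $x$ contains $\ip{\theta_i}{x}$. Thus \emph{every list certified in a good round is true}, including the lists certified for past rounds.

Let $B$ be the number of bad rounds. Lemma~\ref{lem:tail} and a union bound over $i$ and $n$ give
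\begin{equation}\label{eq:bad}
\Ex[B]\le\sum_{t\ge1}N\cdot\frac{t-1}{d}\cdot\frac{2d}{t^3}=2N\big(\zeta(2)-\zeta(3)\big)<\frac{8N}{9},
\end{equation}
since $\zeta(2)-\zeta(3)=0.4428\ldots<4/9$.

\subsection{Intermediate Lemmas}

Let $X$ be the number of exploration rounds up to time $T$.

\begin{lemma}\label{lem:explore}
$\displaystyle\Ex[X]\le\frac{64d^2L^2\log T}{\kappa\Delta_{\min}^2}+h+\frac32Nd$.
\end{lemma}

\begin{proof}
Put $n_*=64\gamma^2L^2\log T/(\lambda\Delta_{\min}^2)$ and $u=(4-\sqrt6)\sqrt{\log T}$. Suppose that exactly $n>n_*$ phases are complete and that $\|Z_{i,n}\|\le\gamma u$ for all $i$. By \eqref{eq:ci} and \eqref{eq:error}, each UCB and LCB differs from the corresponding mean by at most
\[
\frac{\gamma L(u+z_T)}{\sqrt{\lambda n}}=4\gamma L\sqrt{\frac{\log T}{\lambda n}}<\frac{\Delta_{\min}}2.
\]
Every true list then passes \eqref{eq:test}, so phase $n+1$ does not begin by time $T$.

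By Lemma~\ref{lem:tail}, for $n>n_*$ phase $n+1$ therefore begins with probability at most $2Nd\,e^{-u^2/2}\le2Nd\,T^{-6/5}$. It can begin only if $n<T/h$. Hence
\[
\Ex[X]\le h(n_*+1)+2Nd\,T^{-1/5}.
\]
Finally, $\gamma^2h/\lambda\le d^2/\kappa$ by Lemma~\ref{lem:schedule}, and $T^{-1/5}\le3/4$ for $T\ge5$.
\end{proof}

\begin{lemma}\label{lem:count}
On every sample path, $M_T\le X+EN(N-1)+2B$.
\end{lemma}

\begin{proof}
Call a round on the stack \emph{correct} if every agent stored its true list for that round. Let $p$ be the length of the longest run of correct records at the bottom of the stack, and let $q$ be the number of records above that run.

We claim that, among the bottom $p$ records, those with environment $e$ are the first steps of Gale-Shapley for $e$, in order. When one of them was pushed, the stack consisted of the correct records now beneath it. By Assumption~\ref{a:env}, each agent's value of $k-1$ counted exactly its rejections in those of them with environment $e$. By induction, $k\le N$ and the agents played the next Gale-Shapley step for $e$. This proves the claim. Every record contains a rejection, so $p\le EN(N-1)$.

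Now follow the potential $\Phi=p-q$, which starts at $0$.
\begin{itemize}
\item An exploration round leaves $\Phi$ unchanged.
\item A bad round pushes or removes at most one record, so it lowers $\Phi$ by at most $1$.
\item In a good round with $q>0$, retesting exposes an incorrect record. The top record is removed, and $\Phi$ rises by $1$.
\item In a good round with $q=0$, the agents play the next Gale-Shapley step for $e(t)$, as above. If nobody is rejected, then $m(t)=m^*(e(t))$ and $\Phi$ is unchanged. Otherwise a correct record is pushed, and $\Phi$ rises by $1$.
\end{itemize}
If $G$ is the number of good rounds with $m(t)\ne m^*(e(t))$, then at time $T$ we have $G-B\le\Phi\le EN(N-1)$. The lemma follows from $M_T\le X+B+G$.
\end{proof}

\subsection{Regret}

Take expectations in Lemma~\ref{lem:count}, and apply Lemma~\ref{lem:explore} and \eqref{eq:bad}. Since $h\le Nd$ and $E,d\ge1$,
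\[
\Ex[M_T]-\frac{64d^2L^2\log T}{\kappa\Delta_{\min}^2}
\le\frac52Nd+EN(N-1)+\frac{16}{9}N
\le EN^2+\frac{59}{18}Nd
< EN^2+\frac{Nd\pi^2}{3}.
\]
With $R_T^{(i)}\le\mu_{i,\max}M_T$, this proves Theorem~\ref{thm:main}.\hfill$\square$

\end{document}
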